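# Exact Rate and Asymptotic Efficiency of Gaussian Process Based Search for Continuous Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GPS-C algorithm is a Gaussian process based random search method for continuous optimization via simulation. Its estimate of the optimal value is known to converge at the rate $\tilde O_p(n^{-1/(d+2)})$ in dimension $d$. We show that, for the Gaussian correlation function, the error is asymptotically normal. On a polytope its exact order is $n^{-1/2}(\log n/\log\log n)^{(d+J)/2}$, where $J$ is the codimension of the optimal face, and on a box we find the constant. The noise may be non-normal, with unknown and unequal variances. We then change only the truncation in the sampling distribution. The revised algorithm has the rate $n^{-1/2}$, and its asymptotic variance is the noise variance at the optimal solution. Under equal-variance normal noise, this extends to Matérn processes of smoothness $\nu>2$ on polytopes of any dimension. For normal noise we prove that no algorithm can improve this rate or its constant.

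KEYWORDS: optimization via simulation; random search; Gaussian process regression; rate of convergence; asymptotic efficiency.

## 1 Introduction

In continuous optimization via simulation (COvS), one maximizes a function $g$ that can only be observed with noise. The GPS-C algorithm of Wang et al. (2021), which builds on Sun et al. (2014), uses one Gaussian process surrogate both to sample solutions and to estimate their values. After $n$ observations it reports the maximizer $x_n^*$ of the conditional mean $\mu_n$, together with the estimate $\mu_n(x_n^*)$ of the optimal value $g^*$. Theorem 3 of Wang et al. (2021) states that
$$|\mu_n(x_n^*)-g^*|=\tilde O_p(n^{-1/(d+2)})$$
for the Gaussian correlation function and equal-variance normal noise. The journal version (Wang et al. 2025) obtains this rate for continuously differentiable sample paths and known unequal variances. The 2021 paper asks whether a faster rate holds, and whether unknown unequal variances can be handled.

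Two lines of work bear on these questions. In kernel bandits, errors of order $\tilde O(n^{-1/2})$ are known for the Gaussian kernel under maximum variance sampling (Vakili et al. 2021). Salgia et al. (2024) obtain comparable variance bounds for independent sampling, assuming uniformly bounded eigenfunctions. S. Wang et al. (2026) prove an $\tilde O(n^{-1/2})$ optimality gap for an expected improvement method that learns unknown variances by replication. These bounds concern other algorithms, and they determine neither the logarithmic factor nor a limit law.

In statistics, the maximum of a smooth regression function can be estimated at the rate $n^{-1/2}$ by multistage designs (Belitser et al. 2012; see also Yoo and Ghosal 2019). Mokkadem and Pelletier (2007) prove a central limit theorem at this rate for a companion of the Kiefer–Wolfowitz algorithm. These procedures are built for that purpose, and they assume a nondegenerate interior maximum.

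This paper makes three contributions, all of which allow the optimal solution $x^*$ to lie on the boundary.

1. We find the limit law of the unmodified GPS-C algorithm, under weaker assumptions than those of Wang et al. (2021). We also show that $g^*-g(x_n^*)=\tilde O(1/n)$ almost surely (Theorem 1).
2. For a revised algorithm we prove that $\sqrt n(\mu_n(x_n^*)-g^*)/\lambda(x^*)\Rightarrow\mathcal N(0,1)$, where $\lambda^2(\cdot)$ is the noise variance (Theorems 2 and 3). This is the accuracy of an oracle that knows $x^*$ and averages $n$ observations there.
3. We prove a matching lower bound for all algorithms (Theorem 4).

Several ideas are borrowed. Comparing empirical and population covariance operators is standard; see Salgia et al. (2024). Pauwels et al. (2018) relate kernel methods to regularized Christoffel functions, and localization by needle polynomials appears in Kroó and Lubinsky (2013). The polynomial degree $\log n/\log\log n$ also governs parameter estimation for the Gaussian kernel (Qaqish et al. 2026). Generic quadratic growth is obtained by tilting, as in Drusvyatskiy and Lewis (2011). The levels of the revised algorithm play the role of the stages of Belitser et al. (2012).

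The results have limits. They are asymptotic, and they assume exact sampling, exact maximization of $\mu_n$ and a known correlation function. The Matérn result keeps the noise model of Wang et al. (2021).

Section 2 describes the problem and the algorithm. Section 3 gives almost sure bounds, Section 4 the exact rate, and Section 5 the revised algorithm and the lower bound. Section 6 concludes. The lemmas are proved in the Appendix.

## 2 The Problem and the GPS-C Algorithm

We seek $g^*=\max_{x\in\mathcal X}g(x)$ from observations $G_i=g(x_i)+\varepsilon_i$. Let $\mathcal G_i=\sigma(g,x_1,\varepsilon_1,\dots,x_i,\varepsilon_i)$.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior.

**Assumption 2.** Given $\mathcal G_{i-1}$ and $x_i$, the law of $\varepsilon_i$ depends only on $x_i$. It has mean zero and variance $\lambda^2(x_i)$, and its moment generating function is at most $e^{\bar\lambda^2t^2/2}$. The function $\lambda$ is continuous and positive. Neither $\lambda$ nor the constant $\bar\lambda$ is known.

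These two assumptions hold throughout. The norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{C^1}$, and all integrals, are over $\mathcal X$. The positive constants $c,C$ may change from line to line, and in almost sure statements they may depend on the realization. "Eventually" means almost surely for all large $n$, and $\tilde O$ hides a fixed power of $\log n$.

### 2.1 Gaussian Process Regression

The objective $g$ is a sample path of a Gaussian process with mean $\mu_0$ and covariance $\tau_0^2\rho(x-x')$, where $\tau_0>0$ is unknown.

**Assumption 3.** The mean $\mu_0$ is Lipschitz, and $\rho(x)=\exp(-\sum_j\theta_jx_j^2)$ with all $\theta_j>0$.

The user chooses $\tau,\tilde\lambda>0$. Put $\eta=\tilde\lambda^2/\tau^2$, $\rho_n(x)=(\rho(x-x_i))_{i\le n}$ and $\Gamma_n=[\rho(x_i-x_j)]_{i,j\le n}+\eta I$. The algorithm computes
$$\mu_n(x)=\mu_0(x)+\rho_n(x)^\top\Gamma_n^{-1}(G_i-\mu_0(x_i))_{i\le n},$$
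$$k_n(x,x')=\tau^2\{\rho(x-x')-\rho_n(x)^\top\Gamma_n^{-1}\rho_n(x')\},\qquad \sigma_n^2(x)=k_n(x,x).$$
These are $\tilde\mu_n$ and $\tilde k_n$ in Wang et al. (2021), whose proof takes $\tau_0^2=\lambda^2/\eta$. We need that relation only in Section 5.2.

Let $H$ be the reproducing kernel Hilbert space of $\rho$ on $\mathcal X$, so that $\|h\|_\infty\le\|h\|_H$. Define
$$Q_n(h,h')=\sum_{i\le n}h(x_i)h'(x_i)+\eta\langle h,h'\rangle_H,\qquad Q_n(h)=Q_n(h,h).$$
The usual ridge regression identities are
$$Q_n(\mu_n-\mu_0,h)=\sum_{i\le n}h(x_i)(G_i-\mu_0(x_i))\quad(h\in H),\tag{1}$$
$$\sigma_n^2(x)=\tilde\lambda^2\sup_{h\ne0}\frac{h(x)^2}{Q_n(h)}\ge\frac{\tilde\lambda^2}{n+\eta}.\tag{2}$$
The inequality follows by taking $h=\rho(\cdot-x)$.

### 2.2 The GPS-C Algorithm

Let $\bar\Phi$ be the standard normal tail function. For continuous functions $q$ and $s>0$, let $F[q,s]$ be the probability density on $\mathcal X$ proportional to the *weight*
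$$\bar\Phi\big((\max q-q(x))/s(x)\big).$$
Fix a floor $\underline\tau>0$ and caps $\underline M<\overline M$. Write $q^{\rm cap}$ for $q$ truncated to $[\underline M,\overline M]$.

The first iteration samples $r$ points uniformly. An iteration that starts with $n>0$ observations samples $r$ points independently from
$$F[\mu_n^{\rm cap},\max(\underline\tau,\sigma_n)].\tag{3}$$
Each point is simulated once. The output is a measurably chosen $x_n^*\in\arg\max\mu_n$ and the value $\mu_n(x_n^*)$.

Let $f_i$ be the density of $x_i$ given $\mathcal G_{i-1}$. The weight in (3) lies between $\bar\Phi((\overline M-\underline M)/\underline\tau)$ and $1/2$. Hence all $f_i$, and all densities $F[q^{\rm cap},\underline\tau]$, are at least a deterministic $f_{\min}>0$. For the same reason, $q\mapsto F[q^{\rm cap},\underline\tau]$ is Lipschitz in the supremum norm.

## 3 Global Convergence

Assumption 3 holds in Sections 3 and 4. We first approximate the process by polynomials and then bound the regression error uniformly.

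### 3.1 Properties of the Sample Paths

The functions $\phi_\alpha(x)=\rho(x)(2\theta)^{\alpha/2}x^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $H$ (Steinwart et al. 2006). We may therefore write $g=\mu_0+\sum_\alpha\xi_\alpha\phi_\alpha$ with independent $\xi_\alpha\sim\mathcal N(0,\tau_0^2)$.

Let $\mathcal P_k$ be the polynomials of total degree at most $k$. Let $\Pi_k$ be the orthogonal projection of $H$ onto $V_k=\rho\,\mathcal P_k$, and put $g_k=\sum_{|\alpha|\le k}\xi_\alpha\phi_\alpha$.

**Lemma 1.** *The following hold for all $k\ge1$.*

*(a) $\|h-\Pi_kh\|_{C^1}^2\le C^k\|h\|_H^2/k!$ for $h\in H$.*

*(b) $\|\Pi_lh\|_H^2\le C^k\,l!\,\|h\|_2^2$ for $h\in V_k$ and $l\le k$.*

*(c) $\|p\|_\infty\le Ck^d\|p\|_2$ for $p\in\mathcal P_k$, and $\|h\|_{C^1}\le Ck^{d+2}\|h\|_2$ for $h\in V_k$.*

*(d) Almost surely, $\|g_k\|_H^2\le Ck^d$ and $\|g-\mu_0-g_k\|_{C^1}^2\le C^k/k!$.*

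Two degrees will be used:
$$m_n=\log n/\log\log n,\qquad L=\lceil\log n\rceil.$$
If $k\sim am_n$ with $a>0$, then $k!=n^{a+o(1)}$ and $C^k=n^{o(1)}$. In contrast, $C^L/L!$ decays faster than any power of $n$. Thus eventually, for all $h\in H$,
$$\|h-\Pi_Lh\|_{C^1}\le n^{-10}\|h\|_H,\qquad\|g-\mu_0-g_L\|_{C^1}\le n^{-10},\tag{4}$$
$$\|h\|_{C^1}^2\le\tilde O(1)\big(\|h\|_2^2+n^{-1}\|h\|_H^2\big).\tag{5}$$

The next lemma removes the need for a nondegeneracy assumption.

**Lemma 2.** *Almost surely $g$ has a unique maximizer $x^*$, and $g^*-g(x)\ge c|x-x^*|^2$ on $\mathcal X$.*

### 3.2 The Convergence of the Conditional Mean Function

Call a sampling rule *exploring* if there is a deterministic set $\mathcal I\subset\mathbb N$ such that $f_i\ge f_{\min}$ for $i\in\mathcal I$, and $|\mathcal I\cap[1,n]|\ge n/\log^{d+3}n$ for large $n$. The GPS-C algorithm is exploring with $\mathcal I=\mathbb N$.

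**Lemma 3.** *For an exploring rule, eventually, for all $h\in H$,*
$$\Big|\sum_{i\in\mathcal I,\,i\le n}\Big(h(x_i)^2-\int h^2f_i\Big)\Big|\le n^{2/3}\|h\|_2^2+n^{-5}\|h\|_H^2,\tag{6}$$
$$\Big|\sum_{i\le n}h(x_i)\varepsilon_i\Big|^2\le CL^{d+1}Q_n(h).\tag{7}$$

Put $e_n=\mu_n-\mu_0-g_L\in H$. By (4), it is within $n^{-10}$ of $\mu_n-g$ in $C^1$. By (1), uniformly in $h\in H$,
$$Q_n(e_n,h)=\sum_{i\le n}h(x_i)\varepsilon_i-\eta\langle g_L,h\rangle_H+O(n^{-9})\|h\|_H.\tag{8}$$

**Proposition 1.** *For an exploring rule, almost surely $Q_n(e_n)=O(L^{d+1})$,*
$$\|\mu_n-g\|_{C^1}+\|\sigma_n\|_\infty=\tilde O(n^{-1/2}),\qquad g^*-g(x_n^*)=\tilde O(1/n),$$
*and*
$$\mu_n(x_n^*)-g^*=(\mu_n-g)(x^*)+\tilde O(1/n).\tag{9}$$

*Proof.* Take $h=e_n$ in (8). By (7) and Lemma 1(d), $Q_n(e_n)\le CL^{(d+1)/2}Q_n(e_n)^{1/2}$, which is the first claim.

By (6), $Q_n(h)\ge c(nL^{-d-3}\|h\|_2^2+\|h\|_H^2)$. Then (5) gives $\|h\|_{C^1}^2\le\tilde O(1/n)Q_n(h)$. Applying this to $e_n$ and in (2) proves the second claim.

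The quantities $g^*-g(x_n^*)$ and $\mu_n(x_n^*)-\mu_n(x^*)$ are nonnegative, and their sum is
$$(\mu_n-g)(x_n^*)-(\mu_n-g)(x^*)\le\tilde O(n^{-1/2})\,|x_n^*-x^*|.$$
Lemma 2 now gives $|x_n^*-x^*|=\tilde O(n^{-1/2})$, so both quantities are $\tilde O(1/n)$. □

## 4 Rate of Convergence

By (9), it remains to study the regression error at one point. We compute a population variance, prove a central limit theorem, and combine the two.

### 4.1 The Rate of Convergence of the Variance

For $x\in\mathcal X$, a continuous $q>0$ and $\eta'>0$, define
$$R_n(x;q,\eta')=\sup_{0\ne h\in H}\frac{h(x)^2}{n\int h^2q+\eta'\|h\|_H^2},\qquad K_k(x;q)=\sup_{0\ne p\in\mathcal P_k}\frac{p(x)^2}{\int p^2q}.$$
Write $K_k(x)=K_k(x;1)$. This is the reciprocal of the Christoffel function of $\mathcal X$.

**Lemma 4.** *For fixed $x,q,\eta'$ and $\delta\in(0,1)$,*
$$(1-o(1))K_{\lfloor(1-\delta)m_n\rfloor}(x)\le nq(x)R_n(x;q,\eta')\le(1+o(1))K_{\lceil(1+\delta)m_n\rceil}(x).$$

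Set $J(x)=0$ for interior points. If $\mathcal X$ is a polytope, let $J(x)$ be the codimension of the face that contains $x$ in its relative interior.

**Lemma 5.** *For fixed $x\in\mathcal X$, $ck^d\le K_k(x)\le Ck^{2d}$. If $x$ is interior or $\mathcal X$ is a polytope, then $K_k(x)\asymp k^{d+J(x)}$. If $\mathcal X=\prod_j[a_j,b_j]$, then*
$$K_k(x)\sim\frac{k^{d+J(x)}}{(d+J(x))!}\prod_{j=1}^d\omega_j(x),\qquad
\omega_j(x)=\begin{cases}\dfrac1{\pi\sqrt{(x_j-a_j)(b_j-x_j)}},&a_j<x_j<b_j,\\[2mm] \dfrac2{b_j-a_j},&x_j\in\{a_j,b_j\}.\end{cases}$$

### 4.2 The Limit Law of the Maximum of the Conditional Mean Function

The difficulty is that both $x^*$ and the sampling densities depend on $g$. The model is also misspecified, so posterior normality is unavailable. We therefore approximate the optimizer and the densities using only the low-degree coefficients of $g$. The remaining coefficients, which carry the bias, are independent of these approximations.

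Let $\ell=\lfloor m_n/2\rfloor$ and $\mathcal A_n=\sigma(\xi_\alpha:|\alpha|\le\ell)$. Let $z_n$ be the lexicographically smallest maximizer of $\mu_0+g_\ell$. Define
$$f=F[g^{\rm cap},\underline\tau],\qquad\bar f_n=F[(\mu_0+g_\ell)^{\rm cap},\underline\tau],\qquad B_n(h,h')=n\int hh'\bar f_n+\eta\langle h,h'\rangle_H.$$
Lemma 1(d) gives $\|g-\mu_0-g_\ell\|_\infty\le n^{-1/4+o(1)}$. Together with Lemma 2, this yields, almost surely,
$$\|\bar f_n-f\|_\infty\le n^{-1/4+o(1)},\qquad|z_n-x^*|\le n^{-1/8+o(1)}.\tag{10}$$
Let $u_n\in H$ satisfy $B_n(u_n,h)=h(z_n)$ for all $h\in H$. Put
$$v_n=u_n(z_n)=B_n(u_n,u_n)=R_n(z_n;\bar f_n,\eta),\qquad s_n^2=n\int u_n^2\lambda^2\bar f_n+\eta^2\tau_0^2\|u_n\|_H^2.$$
The objects $z_n,\bar f_n,u_n,v_n,s_n$ are $\mathcal A_n$-measurable, and $s_n^2\asymp v_n$. The test function $\rho(\cdot-z_n)$ and (5) give
$$(n+\eta)^{-1}\le v_n\le\tilde O(1/n),\qquad\|u_n\|_\infty=\tilde O(1/n).\tag{11}$$

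**Proposition 2.** *For the GPS-C algorithm, $(\mu_n(x_n^*)-g^*)/s_n\Rightarrow\mathcal N(0,1)$.*

*Proof. Step 1: linearization.* By Proposition 1, eventually $\sigma_n\le\underline\tau$ on $\mathcal X$, and so $\|f_i-f\|_\infty=\tilde O(i^{-1/2})$. By (10),
$$\Big\|\sum_{i\le n}f_i-n\bar f_n\Big\|_\infty\le n^{3/4+o(1)}.\tag{12}$$
With (6), this gives $|Q_n(h)-B_n(h,h)|\le n^{-1/5}B_n(h,h)$ for all $h$, eventually. The symmetric form $Q_n-B_n$ thus has norm at most $n^{-1/5}$ relative to $B_n$. Hence
$$|e_n(z_n)-Q_n(e_n,u_n)|\le n^{-1/5}\sqrt{B_n(e_n,e_n)\,v_n}=o(s_n).$$
By (10) and Proposition 1, $e_n(z_n)-e_n(x^*)=o(n^{-1/2})$. Equations (8) and (9) now give, almost surely,
$$\mu_n(x_n^*)-g^*=X_n+Y_n-\eta\langle g_\ell,u_n\rangle_H+o(s_n),$$
where $X_n=\sum_{i\le n}u_n(x_i)\varepsilon_i$ and $Y_n=-\eta\langle g_L-g_\ell,u_n\rangle_H$.

*Step 2: the bias.* Apply Lemma 1(b) and then Lemma 1(a), with $k=\lceil m_n\rceil$:
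$$\|\Pi_\ell u_n\|_H^2\le n^{1/2+o(1)}\|\Pi_ku_n\|_2^2\le n^{1/2+o(1)}\big(\|u_n\|_2^2+n^{-1}\|u_n\|_H^2\big)\le n^{-1/2+o(1)}v_n.$$
Since $\|g_\ell\|_H=\tilde O(1)$, it follows that $\langle g_\ell,u_n\rangle_H=o(s_n)$.

For $h=u_n-\Pi_Lu_n$, the equation $B_n(u_n,h)=h(z_n)$ gives $\eta\|h\|_H^2\le\|h\|_\infty(1+n\|u_n\|_\infty)$. Since $\Pi_Lh=0$, (4) and (11) imply $\|h\|_H=\tilde O(n^{-10})$.

Given $\mathcal A_n$, the variable $Y_n$ is centered normal with variance $s_{n,2}^2=\eta^2\tau_0^2\|(\Pi_L-\Pi_\ell)u_n\|_H^2$. Put $s_{n,1}^2=n\int u_n^2\lambda^2\bar f_n$. The two bounds above show that $(s_{n,1}^2+s_{n,2}^2)/s_n^2\to1$ almost surely.

*Step 3: the noise.* We use the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) in the following form. Suppose that the row sums of the conditional variances of a martingale difference array converge in probability to a constant $b$, and those of the conditional third absolute moments converge to zero. Then the row sums converge in law to $\mathcal N(0,b)$.

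Condition on $g$. The summands of $X_n/s_n$ are martingale differences for $(\mathcal G_i)$. By (12), their conditional variances sum to $(1+o(1))s_{n,1}^2/s_n^2$. By (11), their third absolute moments sum to $\tilde O(n^{-1/2})$. Applying the theorem along subsequences on which $s_{n,1}/s_n\in[0,1]$ converges, we get
$$\mathbb E[e^{\mathrm itX_n/s_n}\mid g]-e^{-t^2s_{n,1}^2/(2s_n^2)}\to0\quad\text{almost surely}.$$
Conditioning first on $g$ and then on $\mathcal A_n$, bounded convergence gives
$$\mathbb E\,e^{\mathrm it(X_n+Y_n)/s_n}=\mathbb E\,e^{-t^2(s_{n,1}^2+s_{n,2}^2)/(2s_n^2)}+o(1)\to e^{-t^2/2}.\qquad\square$$

### 4.3 The Rate of Convergence of the GPS-C Algorithm

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that the GPS-C algorithm is run with any fixed parameters. Then $g^*-g(x_n^*)=\tilde O(1/n)$ almost surely, and*
$$\frac{\mu_n(x_n^*)-g^*}{s_n}\Rightarrow\mathcal N(0,1).$$
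*With $m_n=\log n/\log\log n$, the following hold almost surely.*

*(a) $c\,m_n^d\le ns_n^2\le C\,m_n^{2d}$ for large $n$. In particular, $\mu_n(x_n^*)-g^*=O_p(m_n^d/\sqrt n)$.*

*(b) If $x^*$ is interior or $\mathcal X$ is a polytope, then $ns_n^2\asymp m_n^{d+J}$, where $J=J(x^*)$.*

*(c) If $\mathcal X=\prod_j[a_j,b_j]$, then*
$$s_n^2\sim\frac{\lambda^2(x^*)\prod_j\omega_j(x^*)}{(d+J)!\,f(x^*)}\cdot\frac{m_n^{d+J}}n.$$

*Proof.* The first two claims are Propositions 1 and 2. Fix a continuous $q>0$ and $\eta'>0$. By (5) and (10), replacing $z_n$ by $x^*$ changes $R_n(z_n;q\bar f_n,\eta')^{1/2}$ by $o(n^{-1/2})$. This square root is at least $cn^{-1/2}$, and $\bar f_n/f\to1$ uniformly. Hence
$$R_n(z_n;q\bar f_n,\eta')\sim R_n(x^*;qf,\eta').$$
Since $s_n^2\asymp v_n$, Lemmas 4 and 5 give (a) and (b).

On a box, letting $\delta\downarrow0$ in Lemma 4 gives
$$v_n\sim\frac{K_{\lfloor m_n\rfloor}(x^*)}{nf(x^*)},\qquad R_n(z_n;q\bar f_n,\eta')\sim\frac{v_n}{q(x^*)}.$$
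Testing the supremum that defines $R_n$ with $h=u_n$ yields
$$n\int u_n^2q\bar f_n+\eta'\|u_n\|_H^2\ge(q(x^*)-o(1))v_n.$$
The choice $(q,\eta')=(\lambda^2,\eta^2\tau_0^2)$ gives $s_n^2\ge(\lambda^2(x^*)-o(1))v_n$. For a large constant $A$, the choice $(A-\lambda^2,\,A\eta-\eta^2\tau_0^2)$ gives $Av_n-s_n^2\ge(A-\lambda^2(x^*)-o(1))v_n$. Thus $s_n^2\sim\lambda^2(x^*)v_n$. □

Theorem 1 concerns the same algorithm and the same error as Theorem 3 of Wang et al. (2021), and probabilities again include the randomness of $g$. The dimension no longer affects the power of $n$. For $d=10$, that power improves from $n^{-1/12}$ to $n^{-1/2}$.

The general bound $O_p(m_n^d/\sqrt n)$ cannot be improved for this algorithm. On a box, $\bigcup_kV_k$ is dense in $C^1$, so $g-\mu_0$ is $C^1$-close to a steep linear function with positive probability. On that event $x^*$ is a vertex and $J=d$.

## 5 A Revised GPS-C Algorithm

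The logarithmic factor arises because a fixed floor keeps the samples spread over $\mathcal X$. We remove it by lowering the floor in most iterations.

Fix $T\ge1$ and $0<\beta_1<\dots<\beta_T<1/2$. Assign to each iteration, in advance, a *level* in $\{0,\dots,T\}$. Level 0, which includes the first iteration, samples as before. An iteration of level $k\ge1$ that starts with $n$ observations samples from
$$F[\mu_n,\max(n^{-\beta_k},\sigma_n)].\tag{13}$$
For each $k<T$, we require the number of level-$k$ points among the first $n$ to be asymptotic to $n/\log^{d+2}n$. All but $o(n)$ points then have level $T$. The surrogate and the output are unchanged.

### 5.1 The Gaussian Correlation Function

Here any choice of levels works, including $T=1$.

**Theorem 2.** *Under Assumptions 1–3, the revised algorithm satisfies $g^*-g(x_n^*)=\tilde O(1/n)$ almost surely. Conditionally on almost every $g$,*
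$$\sqrt n\,(\mu_n(x_n^*)-g^*)\Rightarrow\mathcal N(0,\lambda^2(x^*)).$$

*Proof.* The rule is exploring, with $\mathcal I$ the set of level-0 indices, so Proposition 1 applies. In particular, the $\mu_n$ are uniformly Lipschitz, and the scale in (13) eventually equals $t=n^{-\beta_k}$.

The weight is at least $c$ within distance $t$ of $x_n^*$, so its integral is at least $ct^d$. It is at most $e^{-(\log n)^2/2}$ wherever $\max\mu_n-\mu_n>t\log n$. By the conditional Borel–Cantelli lemma, such points are sampled only finitely often at levels $k\ge1$. Proposition 1 and Lemma 2 then give
$$|x_i-x^*|=\tilde O(i^{-\beta_1/2})\qquad(i\notin\mathcal I).\tag{14}$$
Take $h=\rho(\cdot-x^*)$ in (1). By the reproducing property,
$$\sum_{i\le n}h(x_i)(\mu_n-g)(x_i)=\sum_{i\le n}h(x_i)\varepsilon_i-\eta(\mu_n-\mu_0)(x^*).$$
The last term is $O(1)$. On the left, Cauchy–Schwarz and $Q_n(e_n)=O(L^{d+1})$ bound the sum over $i\in\mathcal I$ by $O(\sqrt{n/L})$. For $i\notin\mathcal I$, replacing $(\mu_n-g)(x_i)$ by $(\mu_n-g)(x^*)$ costs $\tilde O(n^{1/2-\beta_1/2})$ in total, by (14) and Proposition 1. Also $\sum_{i\le n,\,i\notin\mathcal I}h(x_i)\sim n$. Therefore, almost surely,
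$$(1+o(1))\sqrt n\,(\mu_n-g)(x^*)=n^{-1/2}\sum_{i\le n}h(x_i)\varepsilon_i+o(1).$$
Given $g$, the sum on the right is a martingale for the filtration $\sigma(\mathcal G_i,x_{i+1})$, and its increments have bounded third moments. By (14), $n^{-1}\sum_{i\le n}h(x_i)^2\lambda^2(x_i)\to\lambda^2(x^*)$. The martingale central limit theorem and (9) finish the proof. □

### 5.2 Matérn Correlation Functions

We now replace Assumption 3 by finite smoothness.

**Assumption 4.** The set $\mathcal X$ is a polytope, $\mu_0\in C^2(\mathcal X)$, and $\rho$ is a Matérn correlation function of smoothness $\nu>2$. The noise is $\mathcal N(0,\lambda^2)$ with constant $\lambda$, and $\tau_0^2=\lambda^2/\eta$.

Fix $0<\gamma<\min(1,\nu-2)$. We use two standard properties of Matérn processes. First, $\mathbb E\|g-\mu_0\|_{C^{2,\gamma}}^2<\infty$. Second, $H$ is the Sobolev space of order $\nu+d/2$ on $\mathcal X$, so it contains all polynomials. Lemma 2 remains true, as its proof shows.

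The design depends on $g$ only through past observations. Given the data, $g$ is therefore Gaussian with mean $\mu_n$ and covariance $(\lambda/\tilde\lambda)^2k_n$. For a finite combination $\Lambda$ of point evaluations $\delta_x$, let $\varsigma_n(\Lambda)$ be its standard deviation under this covariance. Thus $\varsigma_n$ is a seminorm, and $\varsigma_n(\delta_x)=(\lambda/\tilde\lambda)\sigma_n(x)$. The kriging variance is the least error of a linear predictor:
$$\varsigma_n^2(\Lambda)=\min_{w\in\mathbb R^n}\Big\{\mathbb E'\Big(\Lambda g'-\sum_iw_ig'(x_i)\Big)^2+\lambda^2\sum_iw_i^2\Big\}.\tag{15}$$
Here $\mathbb E'$ integrates only over an independent copy $g'$ of $g-\mu_0$. This identity holds for every design, so we may use it with $\Lambda$ and $w$ that depend on $g$.

**Lemma 6.** *Under Assumption 4, the revised algorithm satisfies $\|\sigma_n\|_\infty=\tilde O(n^{-1/(d+2)})$ almost surely. Eventually, for all $\Lambda$ of the form $\delta_x$ or $\delta_x-\delta_y$,*
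$$|\Lambda(\mu_n-g)|\le\varsigma_n(\Lambda)\log n+1/n.\tag{16}$$

The first bound has the rate found by Wang et al. (2021). Each level will improve it near $x^*$. Define
$$D(x)=\nabla g(x^*)^\top(x^*-x)+|x-x^*|^2,\qquad S(t)=\{x\in\mathcal X:D(x)\le t\},\qquad t_k=n^{-\beta_k}.$$
The linear term of $D$ is nonnegative on $\mathcal X$. Taylor's formula and Lemma 2 therefore give
$$cD\le g^*-g\le CD.\tag{17}$$
Let $(\mathrm H_k)$ be the statement that, for some $\delta>0$, eventually $\sigma_n\le n^{-\delta}(t_k+D)$ on $\mathcal X$.

**Lemma 7.** *Suppose that Assumption 4 and $(\mathrm H_k)$ hold, where $1\le k\le T$. Then the following hold eventually.*

*(a) $x_n^*\in S(t_k)$, and the density (13) puts mass at most $n^{-2}$ outside $S(t_k\log n)$.*

*(b) Uniformly over $\Lambda=\delta_x$ and $\Lambda=\delta_x-\delta_y$ with $x,y\in S(t_k)$,*
$$\varsigma_n(\Lambda)\le\tilde O(1)\big(\kappa n^{-1/2}+t_k^{1+\gamma/2}\big),\qquad\kappa=\sup\{|\Lambda p|:p\in\mathcal P_2,\ |p|\le1\text{ on }S(t_k)\}.$$

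**Theorem 3.** *Suppose that Assumption 4 holds, that $T\ge2$, and that*
$$\beta_1<\frac1{d+2},\qquad\beta_{k+1}<\Big(1+\frac\gamma2\Big)\beta_k\ \ (1\le k<T),\qquad\beta_{T-1}>\frac1{2+\gamma}.$$
*Then the revised algorithm satisfies $g^*-g(x_n^*)=o(n^{-1/2})$ almost surely, and*
$$\sqrt n\,(\mu_n(x_n^*)-g^*)\Rightarrow\mathcal N(0,\lambda^2).$$

Such exponents exist for every $d$ and $\gamma$, because $1/(2+\gamma)<1/2$.

*Proof.* Lemma 6 gives $(\mathrm H_1)$. Suppose that $(\mathrm H_k)$ holds for some $k<T$. Outside $S(t_k)$ we have $\sigma_n\le2n^{-\delta}D$. On $S(t_k)$, Lemma 7(b) gives
$$\sigma_n\le\tilde O(n^{-1/2}+t_k^{1+\gamma/2})\le n^{-\delta'}t_{k+1}$$
for some $\delta'>0$. Thus $(\mathrm H_{k+1})$ holds, and by induction so does $(\mathrm H_T)$.

Let $S'=S(t_T\log^2n)$, and let $A=(t_{T-1}/(t_T\log^2n))^{1/2}$, which grows polynomially in $n$. For $x\in S'$, the point $x^*+A(x-x^*)$ is within $\sqrt{t_{T-1}}$ of $x^*$. A polytope coincides with a cone near $x^*$, so this point lies in $\mathcal X$ for large $n$. Its $D$-value is at most $A^2D(x)$, so it lies in the convex set $S(t_{T-1})$.

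A quadratic bounded by 1 on $[0,1]$ has derivative bounded by 8 there. Hence $|p(x)-p(x^*)|\le8/A$ for every $p\in\mathcal P_2$ bounded by 1 on $S(t_{T-1})$. Since $(1+\gamma/2)\beta_{T-1}>1/2$, Lemma 7(b) at level $T-1$ gives, for some $\delta''>0$,
$$\sup_{x,y\in S'}\varsigma_n(\delta_x-\delta_y)\le n^{-1/2-\delta''}.\tag{18}$$
By Lemma 7(a), $x_n^*\in S'$. Then (16) and (18) give
$$0\le g^*-g(x_n^*)\le(\mu_n-g)(x_n^*)-(\mu_n-g)(x^*)=o(n^{-1/2}).$$

By Lemma 7(a) and the conditional Borel–Cantelli lemma, eventually every level-$T$ point with index in $[n/\log n,n]$ lies in $S'$. There are $n-o(n)$ such points. Let $\bar\Lambda$ be the average of the evaluations at them. Equal weights in (15) give $\varsigma_n(\bar\Lambda)\le\lambda/\sqrt{n-o(n)}$. By (18) and the triangle inequality, $\varsigma_n(\delta_{x_n^*})\le(\lambda+o(1))/\sqrt n$.

The reverse inequality follows from (2), so $\sqrt n\,\varsigma_n(\delta_{x_n^*})\to\lambda$ almost surely. Since $x_n^*$ is a function of the data, $(\mu_n-g)(x_n^*)/\varsigma_n(\delta_{x_n^*})$ is exactly standard normal. Slutsky's lemma completes the proof. □

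### 5.3 A Matching Lower Bound

**Theorem 4.** *Suppose that Assumption 3 or Assumption 4 holds and that the noise at $x$ is $\mathcal N(0,\lambda^2(x))$. Let $\hat g_n$ be any estimator based on $n$ observations from any adaptive, possibly randomized, algorithm. The algorithm may depend on $n$, $\lambda$ and the prior. Then, for every $t>0$,*
$$\limsup_{n\to\infty}\mathbb P\{\sqrt n\,|\hat g_n-g^*|\le t\lambda(x^*)\}\le1-2\bar\Phi(t).$$

*Proof.* Fix $\epsilon>0$. Since $H$ is dense in $C(\mathcal X)$, there is $h\in H$ with $\lambda\le h\le(1+\epsilon)\lambda$. Write $g=q+\zeta h$, where $\zeta\sim\mathcal N(0,\tau_0^2/\|h\|_H^2)$ is independent of the process $q$. Given $q$, the data and the algorithm's random seed, $\zeta$ is normal with precision
$$\|h\|_H^2/\tau_0^2+\sum_{i\le n}h(x_i)^2/\lambda^2(x_i)\le\|h\|_H^2/\tau_0^2+(1+\epsilon)^2n.$$
The map $W(z)=\max(q+zh)$ is an increasing bijection of $\mathbb R$. Put $\hat\zeta_n=W^{-1}(\hat g_n)$. Among intervals of a given length, a normal law gives most mass to the centered one. Hence
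$$\limsup_n\mathbb P\{\sqrt n\,|\hat\zeta_n-\zeta|\le(1+\epsilon)t\}\le1-2\bar\Phi((1+\epsilon)^2t).$$
The maximizer $x^*$ is unique, so Danskin's theorem gives $W'(\zeta)=h(x^*)\ge\lambda(x^*)$. For $n$ beyond an almost surely finite $n_0(g)$, the event in the theorem therefore implies $\sqrt n\,|\hat\zeta_n-\zeta|\le(1+\epsilon)t$. Let $n\to\infty$ and then $\epsilon\downarrow0$. □

By Theorems 2 and 3, the revised algorithm attains this bound for every $t$.

## 6 Conclusions

For the Gaussian correlation function, the GPS-C algorithm estimates the optimal value at the rate $n^{-1/2}$ up to a logarithmic factor, even with unknown unequal variances. On polytopes that factor is determined by the optimal face. Lowering the floor in most iterations removes the factor and attains the best constant possible under normal noise, also for Matérn processes with $\nu>2$.

We have not treated $\nu\le2$, or unknown unequal variances for Matérn processes. It also remains open whether the algorithm attains the rate $n^{-1/2}$ when the floor is dropped altogether.

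## Appendix

By convexity, a ball of radius $\epsilon\le1$ centered in $\mathcal X$ meets $\mathcal X$ in volume at least $c\epsilon^d$. We use this without further comment.

### Proof of Lemma 1

(a) For $|\alpha|\ge1$ we have $\|\phi_\alpha\|_{C^1}^2\le C^{|\alpha|}/\alpha!$. Since $\sum_{|\alpha|=j}1/\alpha!=d^j/j!$, it follows that $\sum_{|\alpha|=j}\|\phi_\alpha\|_{C^1}^2\le C^j/j!$. Sum over $j>k$, using $j!\ge k!(j-k)!$, and apply Cauchy–Schwarz.

(b) Write $h=\rho p$, and expand $p$ in the orthonormal product Legendre basis of a fixed cube inside $\mathcal X$. There are at most $(k+1)^d$ basis polynomials, and their monomial coefficients are bounded by $C^k$. So the monomial coefficients of $p$ satisfy $|p_\alpha|\le C^k\|h\|_2$. Now use $\|\Pi_lh\|_H^2=\sum_{|\alpha|\le l}p_\alpha^2\,\alpha!/(2\theta)^\alpha$ and $\alpha!\le l!$.

(c) Wilhelmsen (1974) proves that $\|\nabla p\|_\infty\le4k^2\|p\|_\infty/\mathrm{width}(\mathcal X)$ for $p\in\mathcal P_k$. Hence $|p|\ge\|p\|_\infty/2$ on the part of $\mathcal X$ within distance $ck^{-2}$ of a maximizer of $|p|$. This gives $\|p\|_2^2\ge ck^{-2d}\|p\|_\infty^2$. The bound on $h=\rho p$ follows because $\rho$ is smooth and bounded away from zero on $\mathcal X$.

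(d) The first bound is the strong law of large numbers. By the proof of (a), $\|g-\mu_0-g_k\|_{C^1}\le\sum_{j>k}\|g_j\|_H(C^j/j!)^{1/2}$, which gives the second. □

### Proof of Lemma 2

Under Assumption 3 let $\Psi=(\phi_\alpha)_{|\alpha|\le1}$. Under Assumption 4 let $\Psi(x)=x$. In both cases $|\Psi(x)-\Psi(y)|\ge c|x-y|$; in the first, this holds because each coordinate is a constant multiple of $\phi_\alpha/\phi_0$ for some $|\alpha|=1$. The components of $\Psi$ are linearly independent in $H$. So $g=q+v^\top\Psi$, where $v$ is a nondegenerate normal vector independent of $q$.

Fix $q$. The function $W(v)=\max(q+v^\top\Psi)$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every $v$. At such a $v$, there is $B>0$ with
$$W(v+z)\le W(v)+z^\top\nabla W(v)+B|z|^2\quad\text{for all }z,$$
where the Lipschitz property covers large $z$.

For any maximizer $x^*$, the vector $\Psi(x^*)$ is a subgradient of $W$ at $v$, so it equals $\nabla W(v)$. Thus $g(x)+z^\top\Psi(x)\le g^*+z^\top\Psi(x^*)+B|z|^2$. Taking $z=(\Psi(x)-\Psi(x^*))/(2B)$ gives $g^*-g(x)\ge|\Psi(x)-\Psi(x^*)|^2/(4B)$. □

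### Proof of Lemma 3

Let $(\psi_j)$ be an $L^2(\mathcal X)$-orthonormal basis of $V_L$. It has at most $(L+1)^d$ elements, each bounded by $CL^{d+2}$. By Azuma's inequality and the Borel–Cantelli lemma, eventually
$$\Big|\sum_{i\in\mathcal I,\,i\le n}\Big(\psi_j(x_i)\psi_l(x_i)-\int\psi_j\psi_lf_i\Big)\Big|\le n^{3/5}\quad\text{for all }j,l.$$
For $h\in V_L$, the left side of (6) is then at most $(L+1)^dn^{3/5}\|h\|_2^2$. For general $h$, (4) gives
$$\|h^2-(\Pi_Lh)^2\|_\infty\le2n^{-10}\|h\|_H^2,\tag{19}$$
and (6) follows.

For (7) we use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $y_i$ be predictable vectors, let $\varepsilon_i$ be conditionally $\bar\lambda$-sub-Gaussian, and put $M=\eta I+\sum_{i\le n}y_iy_i^\top$. Then, with probability at least $1-\delta$,
$$\Big|M^{-1/2}\sum_{i\le n}y_i\varepsilon_i\Big|^2\le\bar\lambda^2\{\log\det(M/\eta)+2\log(1/\delta)\}.$$
Take $y_i=(\phi_\alpha(x_i))_{|\alpha|\le L}$ and $\delta=n^{-2}$. Since $|y_i|\le1$, we have $\log\det(M/\eta)\le(L+1)^d\log(1+n/\eta)$. This proves (7) on $V_L$.

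For general $h$, (19) gives $Q_n(\Pi_Lh)\le2Q_n(h)$ for large $n$. The remainder $h-\Pi_Lh$ contributes at most $n^{-8}\|h\|_H$ to the sum, because $\sum_{i\le n}|\varepsilon_i|\le n^2$ eventually. □

### Proof of Lemma 4

Let $j=\lceil\sqrt{m_n}\rceil$ and $\chi(y)=(1-|y-x|^2/\operatorname{diam}(\mathcal X)^2)^j$. Then $\chi(x)=1$ and $0\le\chi\le1$ on $\mathcal X$. Moreover, $\chi(y)\le\exp(-cm_n^{1/4})$ when $|y-x|\ge m_n^{-1/8}$.

Let $q_1,q_2$ be positive and continuous. Split the integral at this radius, and use continuity inside and Lemma 1(c) outside. Uniformly over $p\in\mathcal P_k$ with $k\le2m_n$, we obtain
$$\frac{\int(p\chi)^2q_1}{q_1(x)}\le(1+o(1))\frac{\int p^2q_2}{q_2(x)}.$$
Consequently
$$q_1(x)K_{k+2j}(x;q_1)\ge(1-o(1))\,q_2(x)K_k(x;q_2).\tag{20}$$

For the lower bound, take $k=\lfloor(1-\delta/2)m_n\rfloor$. By Lemma 1(b), $\|h\|_H^2=o(n)\|h\|_2^2$ uniformly on $V_k$. Restricting the supremum to $V_k$ gives $nR_n\ge(1-o(1))\rho(x)^2K_k(x;q\rho^2)$. Apply (20) at degree $k-2j$, with $(q_1,q_2)=(q\rho^2,1)$.

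For the upper bound, take $k=\lceil(1+\delta/2)m_n\rceil$ and suppose that $n\int h^2q+\eta'\|h\|_H^2=1$. By Lemma 1(a), $\|h-\Pi_kh\|_\infty=o(n^{-1/2})$ uniformly in such $h$. So $n\int(\Pi_kh)^2q\le1+o(1)$, and
$$\sqrt n\,|h(x)|\le(1+o(1))\rho(x)K_k(x;q\rho^2)^{1/2}+o(1).$$
The last term can be absorbed, since $K_k\ge K_0>0$. Apply (20) with $(q_1,q_2)=(1,q\rho^2)$. □

### Proof of Lemma 5

Consider a box first. Let $p_{j,i}$ be the orthonormal Legendre polynomial of degree $i$ on $[a_j,b_j]$. Then $K_k(x)=\sum_{|\alpha|\le k}\prod_jp_{j,\alpha_j}(x_j)^2$. At an endpoint, $p_{j,i}(x_j)^2=(2i+1)/(b_j-a_j)$. At an interior point, $\sum_{i\le k}p_{j,i}(x_j)^2\sim k\,\omega_j(x)$, a classical limit (see Máté et al. 1991).

Karamata's theorem (Feller 1971, Section XIII.5) states that, for $c_i\ge0$ and $b>0$,
$$\sum_ic_iz^i\sim\omega(1-z)^{-b}\ \ (z\uparrow1)\quad\Longleftrightarrow\quad\sum_{i\le k}c_i\sim\frac{\omega k^b}{\Gamma(b+1)}.$$
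So $\sum_ip_{j,i}(x_j)^2z^i$ is asymptotic to $\omega_j(x)(1-z)^{-2}$ at an endpoint and to $\omega_j(x)(1-z)^{-1}$ otherwise. Multiplying over $j$ and applying the theorem again proves the formula.

Next, $K_k(x)$ decreases when the domain grows, and an affine change of variables multiplies it by a constant. Comparison with a large cube gives $K_k(x)\ge ck^d$, and Lemma 1(c) gives $K_k(x)\le Ck^{2d}$. At an interior point, comparison with a small cube gives $K_k(x)\le Ck^d$.

For a polytope, the tangent cone at $x$ is the product of $\mathbb R^{d-J(x)}$ and a pointed full-dimensional cone in $\mathbb R^{J(x)}$. The latter contains one simplicial cone and is contained in another. So $\mathcal X$ lies between two parallelepipeds, each having $x$ in the relative interior of a face of codimension $J(x)$. The box case applies to both. □

### Proof of Lemma 6

Cover $\mathcal X$ by $O(\epsilon^{-d})$ balls of radius $\epsilon=n^{-1/(d+2)}$ centered in $\mathcal X$. The number of level-0 points in each ball stochastically dominates a binomial variable with mean at least $c\epsilon^{-2}/\log^{d+2}n$. By Chernoff's bound and the Borel–Cantelli lemma, eventually every ball contains at least half that many points. In (15), give equal weights to the points of a ball containing $x$. This yields $\varsigma_n^2(\delta_x)=\tilde O(\epsilon^2)$ uniformly in $x$.

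Next take a deterministic $n^{-2}$-net of $\mathcal X$ with $O(n^{2d})$ points. For each $\Lambda$ built from net points, posterior normality gives
$$\mathbb P\{|\Lambda(\mu_n-g)|>\varsigma_n(\Lambda)\log n\}\le2e^{-(\log n)^2/2}.$$
Eventually none of these events occurs. The Lipschitz constant of $\mu_n$ is at most the posterior mean of that of $g$. This posterior mean is a nonnegative martingale, so it is almost surely bounded. Also $\varsigma_n(\delta_x-\delta_{x'})\le C|x-x'|$, by (15) with $w=0$. Passing from the net to $\mathcal X$ thus costs $O(n^{-2}\log n)$. □

### Proof of Lemma 7

Write $t=t_k$ and $S=S(t)$. The function $D$ is convex and vanishes at $x^*$. So $S$ is a convex body within distance $\sqrt t$ of $x^*$, and
$$\operatorname{vol}S\ge ct^d,\qquad\operatorname{vol}S(At)\le A^d\operatorname{vol}S\quad(A\ge1).\tag{21}$$

(a) By $(\mathrm H_k)$ and (16), $|\mu_n-g|\le o(1)(t+D)$ uniformly on $\mathcal X$. Together with (17), this gives $D(x_n^*)=o(t)$, $\max\mu_n=g^*+o(t)$ and
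$$cD-t\le\max\mu_n-\mu_n\le CD+t.$$
The weight in (13) is therefore at least $c$ on $S$. Outside $S(t\log n)$ we have $\max(t,\sigma_n)\le3D/\log n$, so the weight there is at most $e^{-c(\log n)^2}$.

By (21), the integral of the weight lies between $c\operatorname{vol}S$ and $2\log^dn\cdot\operatorname{vol}S$. This proves (a). It also shows that the density is at least $c/(\log^dn\cdot\operatorname{vol}S)$ on $S$.

(b) At least $cn/\log^{d+2}n$ indices in $(n/2,n]$ have level $k$. For large $n$ their floors lie in $[t,2t]$. By the last bound and (21), their densities are at least $c/(\log^dn\cdot\operatorname{vol}S)$ on $S$.

By John's ellipsoid theorem and equivalence of norms on $\mathcal P_2$,
$$\sup_Sp^2\le\frac{C_d}{\operatorname{vol}S}\int_Sp^2\qquad(p\in\mathcal P_2),$$
where $C_d$ depends only on $d$. Given $g$, the set $S$ is deterministic. Choose a basis $(\psi_j)$ of $\mathcal P_2$ that is orthonormal for the uniform distribution on $S$. The functions $\psi_j\psi_l\mathbf 1_S$ are bounded by $C_d$.

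By Azuma's inequality, the sums of these functions over the above indices are eventually within $n^{2/3}$ of the sums of their conditional means. Hence
$$\sum_{i\le n:\,x_i\in S}p(x_i)^2\ge M_n\sup_Sp^2\quad(p\in\mathcal P_2),\qquad M_n=cn/\log^{2d+2}n.$$
By the Riesz representation theorem, there are weights $w_i$, supported on the points in $S$, such that $\Lambda p=\sum_iw_ip(x_i)$ on $\mathcal P_2$ and $\sum_iw_i^2\le\kappa^2/M_n$. Since $\kappa\le2$, we also have $\sum_i|w_i|=\tilde O(1)$.

On $S$, the function $g'$ differs from its quadratic Taylor polynomial at $x^*$ by at most $C\|g'\|_{C^{2,\gamma}}t^{1+\gamma/2}$. The weights reproduce that polynomial exactly, so
$$\Big|\Lambda g'-\sum_iw_ig'(x_i)\Big|\le\tilde O(1)\,\|g'\|_{C^{2,\gamma}}\,t^{1+\gamma/2}.$$
Substituting these weights in (15) proves (b). □
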